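# Linear Observation Equations for Heterogeneous Measurement Swarms: A Classification of Scalar Analytic Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which sensors allow odometry-aided relative localization (RL) to be written as an exact linear regression. A recent unified method for cooperative localization (CL) requires such an observation equation, formed from the initial reading and at most two further readings. We consider scalar sensors that are real-analytic functions of the body-frame relative position and depend on both its horizontal and vertical parts. The parameter vector may be any analytic function of the unknown position and yaw, and the regressors are arbitrary. We prove that a nontrivial equation exists on some open set of poses and motions if and only if the sensor locally satisfies a polynomial relation in the horizontal coordinates and in finitely many functions of height that obey a rational addition law. One reading per equation is then enough, while four readings would impose no restriction. For algebraic sensors, the equation is global, and CL converges on weakly connected graphs under exact data and generic samples. As applications, a single-reading distance equation needs eight parameters, and the power-law signal strength of a half-wave dipole admits no observation equation of any dimension.

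## I. Introduction

Cooperative localization (CL) lets each robot of a swarm estimate its pose relative to an anchor without external positioning. Ze *et al.* [1] showed that, with odometry, CL is possible on a weakly connected measurement graph even when the robots carry different sensors. Their method rests on an observation equation
$$y=\Phi^T\Theta$$
for the relative localization (RL) of each neighboring pair. Here $y$ and $\Phi$ are computed from the odometry and the readings at $t_0$, $t_k$ and $t_{k+1}$, and the constant vector $\Theta$ encodes the initial relative pose. They treat bearing, position and distance sensors, and note that further measurements can be incorporated. This raises the question of exactly which sensors have such an equation.

Existing constructions are made sensor by sensor, for example for distances [2]–[4] and bearings [1], [2], [5]. In system identification, globally identifiable differential-polynomial models can be rewritten as linear regressions [6], but the algebraic form of the model is a hypothesis there. Classical finiteness theorems [7], [8] restrict outputs that are themselves finite sums of products. They do not cover regressors that depend on the reading, as the bearing regressor of [1] does. When output dependence is allowed, the known criterion for a linearizing immersion is the solvability of a partial differential equation [9]. To our knowledge, no classification of the sensors is available.

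We give one for scalar analytic sensors $m=h(x,z)$ that depend on both the horizontal relative position $x\in\mathbb R^2$ and the relative height $z$. The data are exact and $\Theta$ is analytic.

1. An observation equation exists locally if and only if $h$ locally satisfies a relation $P(x,\varphi(z);h)=0$, polynomial in $x$ and $\varphi$, where $\varphi$ has a rational addition law (Theorem 1). Thus exponential and elliptic dependence on height can occur, whereas generic horizontal level curves must be algebraic.
2. Every algebraic sensor has a global equation with a polynomial pose read-out and a generically full-rank data matrix (Theorem 2). The CL method of [1] therefore extends to these sensors (Corollary 1).
3. The known eight-parameter equation for distances [4] is the smallest single-reading equation (Theorem 3).
4. A power-law signal-strength sensor has an equation exactly when its level surfaces are algebraic (Theorem 4).

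The key observation is that the neighbor's displacement is a lever arm for the unknown yaw, so every derivative with respect to yaw is polynomial in that displacement. Deducing algebraicity from derivatives and linear algebra is a classical technique; see [10, Ch. IX] and the treatment of maps sending lines into planes in [11].

**Notations:** $R(\theta)$ is the yaw rotation, and $J=R'(0)$, so that $Jv=e_3\times v$. The horizontal and vertical parts of $v\in\mathbb R^3$ are $v_h$ and $v_z$, and $\mathbb R^2$ is identified with the horizontal plane. "Analytic" means real analytic.

## II. Preliminaries and Problem Formulation

### A. Robot and sensor model

Let robot $i$ measure robot $j$. The unknown pose is $\xi=(q,\theta)$, where $q\in\mathbb R^3$ is the initial relative position and $R(\theta)$ rotates the odometry frame of $j$ into that of $i$. An odometry sample is $u=(\alpha,a,b)$, where $\alpha$ is the yaw of $i$, and $a,b\in\mathbb R^3$ are the displacements of $i$ and $j$ in their own odometry frames. As in [1], the relative position in the body frame of $i$ is
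$$p(\xi,u)=R(\alpha)^T\big(q+a-R(\theta)b\big). \tag{1}$$
Write $p=(x,z)$ with $x=(p_1,p_2)$. The reading is $m=h(p(\xi,u))$, and the initial reading is $m_0=h(q)$.

**Assumption 1.** The function $h:D\to\mathbb R$ is analytic on a connected open set $D\subset\mathbb R^3$, and neither $\nabla_xh$ nor $\partial_zh$ vanishes identically.

If either derivative vanished identically, part of the pose would be unobservable under every motion. Assumption 1 is in force throughout.

### B. Observation equations

Two samples $u_1,u_2$ with readings $m_1,m_2$ give the record $\omega=(m_0,m_1,m_2,u_1,u_2)$.

**Definition 1.** Let $X$ and $U$ be nonempty open sets of poses and of sample pairs on which the three readings are defined. An *observation equation of dimension $n$* consists of an analytic map $\Theta:X\to\mathbb R^n$ and arbitrary functions $y(\omega)\in\mathbb R$, $\Phi(\omega)\in\mathbb R^n$. For every $\xi\in X$ and $(u_1,u_2)\in U$, with record $\omega$, we require:

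- **(E1)** $y(\omega)=\Phi(\omega)^T\Theta(\xi)$.
- **(E2)** There are poses $\xi'$ arbitrarily close to $\xi$, with the same initial reading, for which $y(\omega)\ne\Phi(\omega)^T\Theta(\xi')$.

The equation is *single-reading* if $y$ and $\Phi$ depend only on $(u_1,m_1)$.

**Definition 2.** A single-reading equation is *complete* if:

- $y$ and $\Phi$ are analytic;
- $\xi=H(\Theta(\xi))$ on $X$ for a globally Lipschitz map $H$;
- for every $\xi\in X$, the data matrix $\mathcal S=\sum_{k=1}^n\Phi(u_k,m_k)\Phi(u_k,m_k)^T$ has full rank for almost every choice of $n$ samples in the domain of the equation.

**Remark 1.** Condition (E2) excludes equations such as $0=0$ and $m_0=h(q)$. It holds, after shrinking $X$ and $U$, for any equation with continuous regressors that meets the hypotheses of [1]. Indeed, if $\mathcal S$ has full rank and $(\Theta,m_0)$ determines the pose, then $\Phi^T\partial_\theta^k\Theta\neq0$ for some recorded sample and some $k\ge1$. This is an open condition. Completeness, in turn, supplies the properties that the RL estimator of [1] needs.

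### C. Two useful lemmas

**Lemma 1.** Consider a homogeneous linear system, possibly infinite, in finitely many unknowns and with coefficients in an integral domain $\mathcal R$. Suppose that one of the following holds:

- the system has a nonzero solution in an integral domain containing $\mathcal R$;
- $\mathcal R$ consists of analytic functions on a connected open set, and the system has a nonzero real solution at each point of a nonempty open subset.

Then it has a nonzero solution in $\mathcal R$. If the rank is $\rho$, the nonzero entries can be taken to be, up to sign, $\rho\times\rho$ minors of any $\rho$ independent equations.

*Proof.* In both cases the rank over the fraction field of $\mathcal R$ is less than the number of unknowns. Apply Cramer's rule. ∎

**Lemma 2.** (a) For $(\xi,u_1,u_2)$ in a dense open subset of the domain, the gradients $\nabla_qm_0,\nabla_qm_1,\nabla_qm_2$ are linearly independent and have nonzero horizontal parts.

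(b) For each $\xi$, the differentials $d_\xi m$ span a four-dimensional space as $u$ ranges over any nonempty open set on which $m$ is defined.

*Proof.* For fixed $\xi$, use $(\alpha,p,b)\in\mathbb R\times D\times\mathbb R^3$ as coordinates for $u$. Then
$$d_\xi m=g^T\big(dq-JR(\theta)b\,d\theta\big),\qquad g=R(\alpha)\nabla h(p).$$
Choose $p^*$ at which $\nabla_xh\neq0$ and $\partial_zh\neq0$. The rotations of $\nabla h(p^*)$ by $0$ and $\pm2\pi/3$ are independent, and (a) follows by analyticity.

If $(\tau,\sigma)$ is annihilated by $d_\xi m$ for an open set of $u$, then it is annihilated for all $u$. Taking $p=p^*$ gives $\tau=\sigma JR(\theta)b$ for every $b$. Hence $\sigma=0$ and $\tau=0$. ∎

## III. Existence of Observation Equations

In this section, we characterize the sensors that have an observation equation.

### A. Admissible sensors

A tuple $\varphi=(\varphi_1,\dots,\varphi_d)$ of analytic germs at $0\in\mathbb R$ has a *rational addition law* if each $\varphi_k(\zeta+s)$ is a rational function of $\varphi(\zeta)$ and $\varphi(s)$. Classical examples are $\zeta$, $e^\zeta$, $(\cos\zeta,\sin\zeta)$ and the Jacobi functions $(\operatorname{sn},\operatorname{cn},\operatorname{dn})$; see [12].

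**Definition 3.** The sensor is *admissible* if, near some point $(x^0,z^0)\in D$,
$$P\big(x,\varphi(z-z^0);h(x,z)\big)=0. \tag{2}$$
Here $\varphi$ has a rational addition law, and $P(x,Z;m)$ is a polynomial in $(x,Z)$ with coefficients analytic in $m$. We require $P(x,\varphi(\zeta);m)\not\equiv0$ as a function of the independent variables $x,\zeta,m$.

The proof passes through an intermediate notion. Fix $(x^0,z^0)\in D$, put $m^0=h(x^0,z^0)$, and consider the manifold germ
$$\Sigma=\{(x,\zeta,s,m):\ h(x,z^0+\zeta+s)=m\}$$
at $(x^0,0,0,m^0)$. Call a function *separated* if it is a finite sum of products $f(\zeta)g(s,m)$ of analytic germs. A *separated relation* is a nonzero polynomial $F(x;\zeta,s,m)$ in $x$, with separated coefficients, that vanishes on $\Sigma$.

The base point can be moved to any nearby point of $\Sigma$ by shifting $\zeta$ and $s$. We may therefore assume $\nabla_xh(x^0,z^0)\ne0$. Then $\zeta,s,m$ have independent differentials on $\Sigma$, so no nonzero germ in these three variables vanishes on $\Sigma$.

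### B. From three readings to one

**Lemma 3.** An observation equation of dimension $n$ yields a separated relation of degree at most $n(n-1)/2$.

*Proof.* **Step 1: Choice of a base point.** Shrink $X$ and $U$ so that the conclusion of Lemma 2(a) holds everywhere. The poses near $\xi$ that produce the same record then form an analytic curve parameterized by $\theta$.

Choose $(\xi^0,u^0)\in X\times U$ to maximize the dimension $\rho$ of the span of $1,\Theta_1,\dots,\Theta_n$ on this curve. The Wronskian of independent analytic functions does not vanish identically. After moving $\xi^0$ along its curve, we may thus assume that the derivatives of orders $0,\dots,\rho-1$ of $(1,\Theta)$ along the curve are independent at $\xi^0$.

Let $M$ be a small connected neighborhood of $\xi^0=(q^0,\theta^0)$ in the manifold $\{h(q)=h(q^0)\}$. Let $\Psi=(\Psi_1,\dots,\Psi_N)$ be a basis of the span of $1,\Theta_1,\dots,\Theta_n$ on $M$. By (E1) and (E2), a nonzero combination of the $\Psi_k$ vanishes on the curve. Hence $\rho\le N-1\le n$.

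**Step 2: Expansion in yaw.** Write poses as $(q^0+\tau,\theta^0+\sigma)$. For $l=1,2$, keep $\alpha_l$ and $b_{l,z}$ at their base values, and parameterize the remaining odometry by
$$v_l=q^0+a_l-R(\theta^0)b_l,\qquad \beta_l=(R(\theta^0)b_l)_h .$$
With $h_l=h\circ R(\alpha_l)^T$, equation (1) gives
$$m_l=h_l(v_l+\tau+e_l),\qquad e_l=(I-R(\sigma))\beta_l. \tag{3}$$
The curve through $\xi^0$ is defined by
$$h(q^0+\tau)=h(q^0),\qquad h_l(v_l+\tau+e_l)=h_l(v_l),\quad l=1,2. \tag{4}$$
By the implicit function theorem, (4) has a unique small solution $\tau=T(v,e)$. It is analytic for $v$ near its base value $v^0$ and $\|e\|<\varepsilon$, and $T(v,0)=0$. Expand
$$\Psi\big(q^0+T(v,e),\theta^0+\sigma\big)=\sum_{k\ge0}\sigma^kG_k(v,\beta).$$
Since $e$ is linear in $\beta$ and vanishes at $\sigma=0$, each $G_k$ is a polynomial in $\beta$ of degree at most $k$, with coefficients analytic in $v$.

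Near the base point, the $G_k$ span a space of dimension at most $\rho<N$. At the base point, $G_0,\dots,G_{\rho-1}$ are independent. Lemma 1 therefore gives $c(v,\beta)\not\equiv0$, analytic in $v$ and polynomial in $\beta$ of degree at most $\rho(\rho-1)/2$, with $c^TG_k\equiv0$ for all $k$.

The function $C=c(v,\beta)^T\Psi(\xi)$ is not identically zero. It vanishes whenever (4) holds with $\tau,\sigma$ small and $\|e\|<\varepsilon$. This is true for every $\beta$, however large, because for fixed $\beta$ the allowed values of $\sigma$ form an interval about $0$.

**Step 3: Freezing the yaw.** Since $\nabla_xh(q^0)\neq0$, the manifold $M$ has coordinates $(\zeta,\eta,\sigma)$ centered at $\xi^0$ with $\zeta=\tau_z$. Fix small $\eta$ and $\sigma\ne0$ for which $C$ is not identically zero in the other variables. Put $x_l=(v_l+\tau+e_l)_h$. The map $I-R(\sigma)$ is invertible on $\mathbb R^2$, so
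$$\beta_l=(I-R(\sigma))^{-1}\big(x_l-v_{l,h}-\tau_h(\zeta)\big).$$
Thus $C$ becomes a nonzero polynomial in $(x_1,x_2)$, with the same degree bound, whose coefficients are finite sums of products $f(\zeta)g(v_1,v_2)$. For $(x_l,v_l,\zeta)$ near $(v_{l,h}^0,v_l^0,0)$, it vanishes whenever both conditions
$$\Sigma_l:\quad h_l(x_l,v_{l,z}+\zeta)=h_l(v_l),\qquad l=1,2,$$
hold.

**Step 4: Removing one reading.** Solve $\Sigma_2$ as $x_2=\chi(\zeta,v_2,t)$, where $t$ is a scalar parameter. Suppose that, for some fixed $(v_2,t)$, this substitution leaves $C$ nonzero. The result is then a polynomial in $x_1$ that vanishes on $\Sigma_1$. Otherwise $C$ vanishes on $\Sigma_2$ for all $(x_1,v_1)$, and we fix a value of $(x_1,v_1)$ at which $C\not\equiv0$.

In either case we obtain, for one index $l$, a nonzero polynomial in $x_l$ that vanishes on $\Sigma_l$. Its coefficients are finite sums of products $f(\zeta)g(v_l)$. Take coordinates $(s,m,t')$ for $v_l$ with $s=v_{l,z}-v_{l,z}^0$ and $m=h_l(v_l)$. Fix $t'$ so that the polynomial stays nonzero, and substitute $x_l=R(\alpha_l)x$. This is a separated relation. ∎

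### C. Dependence on height

**Lemma 4.** If there is a separated relation of degree at most $\delta$, then (2) holds with $\deg_xP\le\delta$. Conversely, every admissible sensor has a separated relation.

*Proof.* Let $K$ be the field of quotients of separated functions. Among the nonzero polynomials over $K$ of degree at most $\delta$ that vanish on $\Sigma$, choose one, $\sum_\mu c_\mu x^\mu$, with the fewest monomials. Normalize one coefficient to $1$.

The derivation $\partial_\zeta-\partial_s$ preserves $K$, is tangent to $\Sigma$, and annihilates $x$. Applying it gives a relation with fewer monomials, which must be zero. Hence each $c_\mu$ depends only on $(\zeta+s,m)$. After moving the base point, we have
$$c_\mu(\zeta+s,m)=A_\mu(\zeta,s,m)/B(\zeta,s,m), \tag{5}$$
where $A_\mu$ and $B$ are separated and $B(0,0,m^0)\ne0$.

Let $L$ be the field generated over $\mathbb R$ by all germs $\partial_\zeta^k\partial_m^lc_\mu(\zeta,m^0)$. Differentiating (5) in $s$ and $m$ shows that $L$ lies in the field generated by the finitely many $\zeta$-factors of the $A_\mu$ and $B$. A subextension of a finitely generated field extension is finitely generated. Thus $L=\mathbb R(\varphi)$, where $\varphi$ consists of finitely many of these germs.

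We use the following fact.

> $(*)$ Let an analytic germ $C(\zeta,t)$ be a quotient of finite sums of products $f(\zeta)g(t)$, and let its Taylor coefficients in $t$ lie in $L$. Then the quotient can be rewritten with all $f$ in $\mathbb R[\varphi]$ and all $g$ in the span of the original $t$-factors.

To see this, take a basis $g_1,\dots,g_r$ of that span and expand
$$C\sum_kB_k(\zeta)g_k(t)=\sum_kA_k(\zeta)g_k(t)$$
in $t$. This is a homogeneous linear system for $(A_k,B_k)$ over $L$. By Lemma 1 it has a nonzero solution in $L$, and hence in $\mathbb R[\varphi]$. Since the $g_k$ are independent, the new denominator cannot vanish identically. This proves $(*)$.

Apply $(*)$ to $c_\mu(\zeta,m)$ with $t=m-m^0$. Each $c_\mu$ is then a quotient of polynomials in $\varphi(\zeta)$ with coefficients analytic in $m$. Clearing denominators in $\sum c_\mu x^\mu$ gives $P$.

Next, differentiating (5) and setting $m=m^0$ shows that $\varphi_k(\zeta+s)$ is a quotient as in $(*)$. Its Taylor coefficients in either variable are constant multiples of derivatives of $\varphi_k$, so they lie in $L$. Apply $(*)$ first to the $\zeta$-factors and then to the $s$-factors. This gives the rational addition law.

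For the converse, substitute the addition law into $P(x,\varphi(\zeta+s);m)$ and clear denominators. ∎

### D. Construction and classification

**Lemma 5.** A separated relation yields a complete single-reading equation.

*Proof.* Work near $\xi=((x^0,z^0),0)$ and $u=0$. Substitute $\zeta=q_z-z^0$, $s=a_z-b_z$ and $x=p(\xi,u)_h$ into the relation. By (1), this gives a nonzero function
$$\mathcal F(\xi,u,m)=\sum_{k=0}^nc_k(u,m)\Psi_k(\xi), \tag{6}$$
with analytic factors, that vanishes on the graph $m=h(p(\xi,u))$. Among all such functions, on any product of connected open sets with $q\in D$, choose one with $n$ minimal.

Let $r\ge1$ be the least integer for which $\partial_m^r\mathcal F$ does not vanish identically on the graph. Replace $c$ by $\partial_m^{r-1}c$, and shrink the domain so that $\partial_m\mathcal F\neq0$ on the graph. By minimality, the $c_k$ are linearly independent, and so are the $\Psi_k$. After shrinking and dividing, assume $\Psi_0=1$. Set
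$$y=-c_0,\qquad\Phi=(c_1,\dots,c_n),\qquad\Theta=(\Psi_1,\dots,\Psi_n).$$
Then (E1) holds.

Suppose that the $n$ functions $u\mapsto\Phi_k(u,h(p(\xi,u)))$ were dependent for every $\xi$. Lemma 1, with one equation for each $u$, would give a nonzero analytic $\Theta'(\xi)$ such that $\Phi^T\Theta'$ vanishes on the graph. This is a nonzero function of the form (6) with fewer terms, a contradiction.

Hence $\det[\Phi(u_1,m_1),\dots,\Phi(u_n,m_n)]\neq0$ for some pose and some samples. Shrink $X$ so that this holds for all $\xi\in X$. By analyticity, for each such $\xi$ the determinant is nonzero for almost all samples.

Finally, differentiating on the graph gives
$$\Phi^Td\Theta=-\partial_m\mathcal F\;d_\xi m. \tag{7}$$
By Lemma 2(b), $d\Theta$ has rank four. After shrinking $X$, the map $\Theta$ has a Lipschitz inverse on its image, which extends componentwise to a globally Lipschitz $H$. Lemma 2(b) also lets us shrink the domain so that $\partial_\theta m\ne0$. Then (7) gives $\Phi^T\partial_\theta\Theta\neq0$. Since $m_0$ does not depend on $\theta$, (E2) follows. ∎

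**Theorem 1.** Under Assumption 1, the following statements are equivalent:

1. The sensor has an observation equation.
2. The sensor is admissible.
3. The sensor has a complete single-reading equation.

If there is an equation of dimension $n$, then $P$ in (2) can be chosen with $\deg_xP\le n(n-1)/2$.

*Proof.* Lemmas 3 and 4 give 1) ⇒ 2) and the degree bound. Lemmas 4 and 5 give 2) ⇒ 3). The implication 3) ⇒ 1) is immediate. ∎

**Remark 2.** The vertical direction is special because yaw does not rotate it. The sensors $p_1+p_2+e^z$ and $p_1+\operatorname{sn}z$ are admissible, although their level surfaces are transcendental. The sensor $z+p_2+e^{p_1}$ differs from the first only by an exchange of axes. It has no observation equation, because its horizontal level curves are transcendental.

**Remark 3.** Three readings, the number used in [1], is the largest number for which the theorem holds. By Lemma 2, $m_0$ and three suitable further readings form local coordinates on the pose space. With four readings, every sensor therefore has the local equation $y=\theta$, where evaluating $y$ means solving the nonlinear localization problem. The same inversion applies to vector sensors whenever the readings in one record have rank four.

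## IV. Algebraic Sensors and Cooperative Localization

The equations of Theorem 1 are local. In this section, we construct global equations for algebraic sensors and apply them to CL.

### A. Global observation equation

Call the sensor *algebraic* if $P(p;h(p))=0$ on $D$ for a nonzero polynomial $P(p;m)$ in $p$ whose coefficients are analytic on an open interval containing $h(D)$. Choose such a $P$ of least degree.

Let $V$ be the span of the functions $\xi\mapsto P(p(\xi,u);m)$ over all $u$ and $m$. It is a finite-dimensional space of polynomials in $(q,\cos\theta,\sin\theta)$. The proof below shows that $1\in V$. Choose a basis $1,\Theta_1,\dots,\Theta_n$, and define $y$ and $\Phi$ by
$$P(p(\xi,u);m)=\Phi(u,m)^T\Theta(\xi)-y(u,m). \tag{8}$$

**Theorem 2.** For an algebraic sensor satisfying Assumption 1, the equation $y=\Phi^T\Theta$ holds whenever $p(\xi,u)\in D$. There is a polynomial map $H$ with $(q,\cos\theta,\sin\theta)=H(\Theta)$. For every pose, $\mathcal S$ has full rank for almost every choice of $n$ samples at which the reading is defined.

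*Proof.* The first claim follows from (8).

Let $W$ be the span of the polynomials $q\mapsto P(R(\alpha)^T(q+a);m)$. It is finite-dimensional and invariant under translations and yaw rotations. Hence it is closed under differentiation, and $1\in W$. The space $V$ is spanned by the functions $f(q-R(\theta)b)$ with $f\in W$.

By Assumption 1, the functions $(z,h)$ have independent differentials somewhere, and so do $(x,h)$. Thus $P$ involves both $x$ and $z$. Take $f\in W$ of least degree with $\nabla_xf\not\equiv0$. Its first derivatives are independent of $x$, so $f=\lambda^Tx+g(z)$ with $\lambda\neq0$. Subtracting $f\circ R(\pi)$ and rotating shows that $W$ contains both horizontal coordinates. Similarly, an element of least degree that involves $z$ has the form $\kappa z+\tilde g(x)$ with $\kappa\ne0$.

It follows that $q_h$, $\cos\theta$, $\sin\theta$ and $\kappa q_z+\tilde g(q_h)$ belong to $V$. They are affine functions of $\Theta$, which gives $H$.

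Now fix $\xi$, and suppose that $\lambda\in\mathbb R^n$ satisfies $\lambda^T\Phi(u,h(p(\xi,u)))=0$ for all $u$ at which the reading is defined. Consider the functional on $V$ given by $1\mapsto0$ and $\Theta_k\mapsto\lambda_k$. It is a finite combination of evaluations at poses $\xi_r$, with weights $w_r$ satisfying $\sum_r w_r=0$. By (8),
$$\lambda^T\Phi(u,m)=\sum_rw_rP(p(\xi_r,u);m).$$

Fix $\alpha$ and $b$, and use $p=p(\xi,u)$ as a variable in place of $a$. The right-hand side becomes $\sum_rw_rP(p+d_r;m)$ with constant vectors $d_r$. This polynomial vanishes at $m=h(p)$, and its degree is lower than that of $P$ because $\sum_r w_r=0$. By the choice of $P$, it is zero.

The functional therefore annihilates a spanning set of $V$, so $\lambda=0$. The $n$ regressors are thus independent analytic functions on the connected set of samples. Their $n$-sample determinant is nonzero almost everywhere. ∎

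For example, a distance sensor with a direction-dependent bias, $h(p)=\|p\|+B(p/\|p\|)$, is algebraic for every polynomial $B$, since its graph is semialgebraic.

### B. Convergence of cooperative localization

We use two facts established in the proofs of [1, Theorems 1–3]. First, if $y=\Phi^T\Theta$ and $\mathcal S$ has full rank, their normalized adaptive law makes $\hat\Theta\to\Theta$ exponentially. Second, suppose that the measurement graph is weakly connected, neighbors communicate in both directions, and speeds and yaw rates have known bounds. If all pairwise estimates of $(q,\cos\theta,\sin\theta)$ converge exponentially, then the errors of their distributed CL estimator tend to zero.

**Corollary 1.** Under these network hypotheses, let each neighboring pair have at least one algebraic sensor satisfying Assumption 1, and let the pair remain in its domain. Suppose that the data are exact and that each pair records at least as many samples as the dimension of its equation (8). Then, for all initial poses and almost all recorded samples, the CL errors of the estimator of [1], run with (8), converge to zero.

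*Proof.* By Theorem 2, all data matrices have full rank outside a null set of samples. Each $\hat\Theta$ then converges exponentially and is bounded. The polynomial $H$ is Lipschitz on bounded sets, so the pairwise pose estimates converge exponentially. The same holds for the reversed pair, since inversion of a pose is polynomial in $(q,\cos\theta,\sin\theta)$. The second fact now applies. ∎

### C. Minimum dimension for distance sensors

For $h(p)=\|p\|$, construction (8) gives the eight parameters
$$q,\qquad (R(\theta)^Tq)_h,\qquad\cos\theta,\quad\sin\theta,\qquad\|q\|^2,$$
which are those of [4]. The seven parameters in [1], [3] are the same ones without $\|q\|^2$, which is known once the initial reading is also used.

**Theorem 3.** Every single-reading observation equation for the distance sensor has dimension at least eight.

*Proof.* Shrink $X$ to a small ball. Let $V$ be the span of $1,\Theta_1,\dots,\Theta_n$, with basis $\Psi$. For each $(u,m)$ in an open set, a nonzero element of $V$ vanishes on the hypersurface $\|p(\xi,u)\|=m$. Parameterize these hypersurfaces analytically in $(u,m)$. Lemma 1 then gives an analytic $c(u,m)\not\equiv0$ such that $c^T\Psi$ vanishes on them. As in Lemma 5, we may assume $\partial_mc^T\Psi\ne0$ at some point of the graph, with pose $\xi^0$.

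Use the variables of (3). By (7), for an open set of $(v,\beta)$, the space $V$ contains
$$E=\|v+\tau+(I-R(\sigma))\beta\|^2-\|v\|^2$$
multiplied by an analytic function equal to $1$ at $\xi^0$. The linear and quadratic parts of $E$ in $(\tau,\sigma)$ are
$$\ell=2v^T(\tau-\sigma J\beta),\qquad \|\tau-\sigma J\beta\|^2+\sigma^2v^T\beta .$$
The multiplier changes the quadratic part only by a multiple of $\ell$.

Let $\mathcal Q$ be the space of quadratic parts of those elements of $V$ that vanish at $\xi^0$ together with their first derivatives. The forms $\ell$ span four dimensions and $1\in V$. Hence $n+1\ge5+\dim\mathcal Q$.

Assume $v_h\ne0$. Replace $(v,\beta)$ by $(v/\lambda,\beta+tv_h)$ and multiply $E$ by $\lambda$. This leaves $\ell$ unchanged and turns the quadratic part into
$$\lambda\|\tau-\sigma J\beta-t\sigma Jv\|^2+\sigma^2v^T(\beta+tv_h).$$
Taking differences for $(\lambda,t)$ near $(1,0)$ shows that the restriction of $\mathcal Q$ to $\ker\ell$ contains the three independent forms
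$$\|\tau-\sigma J\beta\|^2,\qquad\sigma(Jv)^T\tau,\qquad\sigma^2. \tag{9}$$

Suppose $\dim\mathcal Q=3$, so that (9) spans the restriction. At $\sigma=0$, each form in $\mathcal Q$ is then a multiple of $\|\tau\|^2$ on an open family of planes $v^\perp$. Any two of these planes share a line, so the form is a multiple of $\|\tau\|^2$ on all of $\mathbb R^3$. Thus $\mathcal Q$ contains a two-dimensional space of forms $\sigma(\kappa\sigma+w^T\tau)$.

By (9), each such $w$ lies in the span of $v$ and $Jv$. It is therefore orthogonal to $v\times Jv=\|v\|^2e_3-v_zv$ for an open set of $v$, which forces $w=0$. The space is then at most one-dimensional, a contradiction. Hence $\dim\mathcal Q\ge4$ and $n\ge8$. ∎

## V. Application to Signal-Strength Sensors

Consider the received power
$$h(p)=G(\nu)\,\|p\|^{-\gamma},\qquad \nu=p/\|p\|. \tag{10}$$
Here $\gamma>0$ is the path-loss exponent, and the gain $G$ is positive and analytic on a connected open set of directions. The transmitter is isotropic.

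**Theorem 4.** Under Assumption 1, the sensor (10) has an observation equation if and only if the surface $\{h=1\}$ lies in the zero set of a nonzero polynomial. In that case the sensor is algebraic.

*Proof.* If a nonzero polynomial $Q$ vanishes on $\{h=1\}$, take $P(p;m)=Q(m^{1/\gamma}p)$. The sensor is then algebraic, and hence admissible.

Conversely, let $F$ be the separated relation given by Lemma 3. Move the base point so that $F(\cdot\,;0,0,m^0)\ne0$. By homogeneity, for $\lambda$ near $1$, the condition $h(x,z^0+\lambda\zeta)=m^0$ implies
$$F\big(x/\lambda;\ \zeta,\ z^0/\lambda-z^0,\ \lambda^\gamma m^0\big)=0.$$
Write the left-hand side as $\sum_rg_r(\lambda)F_r(x,\zeta)$, where $g\not\equiv0$ and the $F_r$ are linearly independent, polynomial in $x$ and analytic in $\zeta$. Parameterize the level surface $\{h=m^0\}$ as $x=\chi(t,z-z^0)$. Then
$$\sum_rg_r(\lambda)F_r\big(\chi(t,\lambda\zeta),\zeta\big)=0.$$

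The Taylor coefficients of $F_r(\chi(t,\lambda\zeta),\zeta)$ in $(t,\zeta)$ are polynomials in $\lambda$. By Lemma 1, we may take the $g_r$ to be polynomials. The identity then holds whenever $t$, $\zeta$ and $\lambda\zeta$ are small.

Fix a small $\zeta\ne0$ for which $\sum_r g_r(\lambda)F_r(x,\zeta)$ is a nonzero polynomial in $(x,\lambda)$, and put $\lambda=(z-z^0)/\zeta$. The resulting polynomial vanishes on an open piece of $\{h=m^0\}$. That surface is connected and analytic, so the polynomial vanishes on all of it. Finally, $\{h=1\}$ is a dilate of $\{h=m^0\}$. ∎

The surface $\{h=1\}$ has radial function $G^{1/\gamma}$. If the surface is algebraic, then along a generic great circle $G^{1/\gamma}$ is an algebraic function of a rational parameter. This decides the standard patterns.

**Case 1: Constant gain.** The level surfaces are spheres, so an equation exists for every $\gamma$.

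**Case 2: Nonconstant polynomial gain.** This includes the short dipole $G=1-(k^T\nu)^2$, with unit axis $k$, and nonconstant finite spherical-harmonic fits. *An equation exists if and only if $\gamma$ is rational.* If $\gamma$ is rational, the level surface is semialgebraic. Conversely, if an equation exists, then $G$ and $G^{1/\gamma}$ are algebraically dependent along a great circle on which $G$ is nonconstant. The function $t^{1/\gamma}$ is then algebraic, so $\gamma$ is rational.

The required dimension is unbounded over rational exponents. Take $G=\nu_1$ on $\nu_1>0$, and write $2/(1+\gamma)=r/l$ in lowest terms. The horizontal level curves are
$$p_2^2=Cp_1^{r/l}-p_1^2-z^2,\qquad C>0.$$
Here $p_2$ has degree at least $l$ over $\mathbb R(p_1)$. Theorem 1 gives $n(n-1)/2\ge l$.

**Case 3: Half-wave dipole.** Here $G=\cos^2(\pi c/2)/(1-c^2)$ with $c=k^T\nu\in(-1,1)$. *No equation exists, for any exponent and any mounting axis.* Otherwise $G^{1/\gamma}$ would be algebraic in $c$, and so would its logarithmic derivative
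$$\frac1\gamma\Big(\frac{2c}{1-c^2}-\pi\tan\frac{\pi c}2\Big).$$
This function continues meromorphically with infinitely many poles, a contradiction.

## VI. Conclusion

We have classified the scalar analytic sensors, depending on both horizontal and vertical relative position, that locally admit an exact linear observation equation in the format of [1]. The unknown yaw forces algebraic dependence on horizontal position, while the dependence on height is governed by an addition law. For algebraic sensors, the equations are global and give CL under weak connectivity, exact data and generic samples. The impossibility results concern exact equations with analytic parameters on open sets of poses and motions. They do not exclude approximate regressions, nonlinear estimators, or equations designed for one prescribed trajectory.
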